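\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\NN}{\mathrm{NN}}

\title{How large can an epidemic grow while hidden in overwhelming noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An epidemic spreads over a contact network of $N$ nodes, and we see one snapshot of reports in which false positives and false negatives dominate. Let $\Lambda$ be the noise level: the number of infected nodes needed for a significant excess of reports if we knew where to look. How large can the epidemic become before it can be detected?

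We show that on \emph{every} network of maximum degree $d$, and from any set of seeds, a polynomial-time test detects the epidemic once it has
\[
(\Lambda\log N)^{(2\sqrt e-e+o(1))\sqrt d}
\]
nodes per seed, where $o(1)\to0$ as $d\to\infty$. Nothing is assumed about growth, expansion or homogeneity. The exponent of $\Lambda$ is optimal, including the constant $2\sqrt e-e=0.579\ldots$: we construct a network on which every test fails below it. The regular tree, whose constant is $1/2$, is not the hardest network.
\end{abstract}

\section{Introduction}

An outbreak is cheapest to stop while it is small, and that is when the evidence for it is weakest. Early indicators, such as absence from work or unusual traffic from a phone, miss most infected nodes and flag many healthy ones. \citet{Meirom2014} showed that the contact network can make up for such data, because true reports cluster and false ones do not. Their guarantees are sufficient conditions that involve the shape of the infected set.

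This leaves the basic quantitative question. Given the noise level, how many nodes can be infected before detection becomes possible, if we assume nothing about the network except a bound on its degrees?

It is not obvious that there is any useful bound. Connectivity of the infected set is not enough: a random path in a binary tree is undetectable at every length once the noise exceeds a constant \citep{ACHZ2008}. A general network can also alternate between slow and fast regions on many scales. The infected nodes might then be a sparse, unpredictable subset of every region that we could choose in advance.

We prove that an epidemic cannot hide in this way for long. The size at which it becomes detectable is polynomial in the noise level and $\log N$ on all bounded-degree networks. We determine the worst-case exponent asymptotically in the degree.

\section{Problem definition, related work and our contribution}

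\subsection{The Basic Model}

Let $G=(V,E)$ be a known graph with $N$ nodes and maximum degree at most $d$. We observe one bit $Y_v$ at each node, and must decide between two scenarios.
\begin{itemize}
\item \emph{An epidemic}: An arbitrary nonempty set $S_0$ is infected at time $0$. Infected nodes infect each neighbor at rate one. At time $t$ the infected set is $S_t$. Every node makes a false report with probability $p\le1/2$, and every node of $S_t$ makes a true report with probability $q$, all independently. We set $Y_v=1$ if $v$ makes either report. Neither $S_0$ nor $t$ is known.
\item \emph{Uniform reporting}: The $Y_v$ are independent Bernoulli$(p)$ variables.
\end{itemize}
This is the model of \citet{Meirom2014} with independent false positives. Appendix B treats the variant in which the expected numbers of reports are matched. The \emph{noise level} is
\[
\Lambda=(p+q)/q^2 .
\]
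Even if $S_t$ were known, detection would require $|S_t|$ of order $\Lambda$.

\begin{defn}
The \emph{hiding exponent} $\theta(d)$ is the infimum of the $\theta$ for which some test satisfies
\[
\Pr\nolimits_{\rm uniform}(\text{test says epidemic})+\Pr\nolimits_{\rm epidemic}\big(\text{test says uniform},\ |S_t|\ge|S_0|\Lambda^{\theta}\big)\to0
\]
along every sequence of instances with $N\to\infty$ and $\log\log N=o(\log\Lambda)$.
\end{defn}

We use two standard constructions of the epidemic. In the first, each directed edge carries a Poisson process of contacts, and the epidemic from a set is the union of the epidemics from its members. In the second, each edge $g$ has an independent $\mathrm{Exp}(1)$ weight $\omega_g$. The time $T(x,y)$ to infect $y$ from $x$ is then the least weight $\omega(\gamma)$ of a path $\gamma$ between them. The minimizing path, or geodesic, is almost surely unique. Paths are always self-avoiding, and $T_H$ is the passage time within a subgraph $H$. We often use the bound
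\begin{equation}\label{eq:paths}
\E\,\#\{\text{paths from $x$ with $h$ edges and weight}\le\sigma\}\le(d\sigma)^h/h!\,.
\end{equation}
These terms sum to $e^{d\sigma}$, and those with $h\ge6d\sigma>0$ sum to at most $1$.

\subsection{Prior Work}

Distinguishing an epidemic from a random illness with one snapshot was studied by \citet{Milling2013a,Milling2013b}, whose tests ask whether the reports fit in a small ball or tree. \citet{Meirom2014,Meirom2018} count local hotspots, which allows many seeds and far more false positives. The analysis in \citet{Meirom2014} needs infected nodes whose whole neighborhoods are infected, and it comes with no matching impossibility result.

The closest result for general networks that we know is by \citet{Sridhar2023}. They observe noisy tests repeatedly in time, and confine a single-seed epidemic to polylogarithmically many nodes. Their size bound assumes that all balls of equal radius have polynomially equivalent volumes, and on the regular tree its exponent is of order $d\log d$. Their goal and observation model differ from ours. Scan statistics for prescribed classes of clusters are studied by \citet{ACD2011}. Lower bounds through the overlap of two independent clusters are standard there and in \citet{ACHZ2008} and \citet{ABDL2010}.

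Several of our tools have known ancestors. Lemma~\ref{lem:moments} is a form of the tree-graph bound of \citet{AN1984}. Lemma~\ref{lem:extrapolate} is a rough analogue, for exponential weights, of the Gaussian convexity theorem of \citet{Chen2023}, and it uses triangular transport maps as in \citet{Talagrand1996}. Our hard instance is an inhomogeneous branching random walk; see \citet{FZ2012} for such walks.

\subsection{Our Contributions}

Write $c_*=2\sqrt e-e$.
\begin{itemize}
\item Algorithm: We give a test that computes at most two weighted counts of reports around each node. The weights can be found in polynomial time by simulation.
\item Statistical Performance: On every network of maximum degree $d$, the test detects epidemics with $(\Lambda\log N)^{(c_*+o(1))\sqrt d}$ nodes per seed. We know of no earlier polynomial bound, with any exponent, that holds on all bounded-degree networks.
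\item Optimality: No test achieves a smaller constant, even if it is told the seed and the time and has unlimited computation.
\end{itemize}

\section{The Algorithm: Weighted Hotspot Scan}

Around each node $x$ we weight a report by the probability that an epidemic from $x$ would reach it. Such a count is unreliable if its mean comes from a rare passage into a fast part of the network. We therefore handle the fastest parts first, and delete them before computing the weights elsewhere.

Fix $\varepsilon\in(0,1/10)$, and set
\[
D=\lceil2000\Lambda\log N\rceil,\quad L=\log D,\quad n=L/2,\quad\delta=D^{-1/d},\quad\tau_j=(1+\varepsilon)^j\frac n{\sqrt d}.
\]
Let $J$ be the first index with $\tau_J\ge C_0L$. Here $C_0=\max(60,4C_1)$, and $C_1$ is the absolute constant of Lemma~\ref{lem:extrapolate}.

\begin{defn}
Let $x$ lie in a component with more than $D$ nodes, and let $Q(x,y)$ be the $(1-\delta/2)$-quantile of $T(x,y)$. The set $\NN(x)$ consists of the $D$ nodes $y$ with the smallest $Q(x,y)$, with ties broken arbitrarily. It contains $x$. The largest of these $D$ quantiles is denoted $r(x)$.
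\end{defn}

Algorithm~\ref{alg} builds at most $2N$ vectors $a\in[0,1]^V$, which we call \emph{templates}. Each has $\|a\|^2\ge D$ in the Euclidean norm. The algorithm also produces induced subgraphs $G=H_{-1}\supseteq H_0\supseteq\dots\supseteq H_J$.

\begin{algorithm}
\caption{The weighted hotspot scan}\label{alg}
\begin{algorithmic}
\STATE store the indicator of every set $\NN(x)$ as a template; $H\leftarrow G$
\FOR{$j=0$ to $J$}
\STATE write $a^x_v=\Pr(T_H(x,v)\le\tau_j)$, always for the current $H$
\WHILE{$\max_{x\in H}\|a^x\|^2>D$}
\STATE choose a maximizing $x$, store $a^x$ as a template, and delete $x$ from $H$
\ENDWHILE
\STATE $H_j\leftarrow H$
\ENDFOR
\IF{$\sum_va_v(Y_v-p)\ge q\|a\|^2/8$ for some template $a$}
\STATE \textbf{return} epidemic
\ELSE
\STATE \textbf{return} uniform reporting
\ENDIF
\end{algorithmic}
\end{algorithm}

\textbf{Information and Complexity}. The templates are computed once, before any data are seen. They do not depend on the seeds, their number, or the time. Appendix B shows that Monte Carlo estimates suffice, and that each count needs only reports from within a distance polynomial in $D$.

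\section{Main Results: Correctness \& Optimality}

Throughout, $C$ denotes an absolute constant that may change from line to line. We fix $\varepsilon$, then take $d$ large, and then take $N$, and hence $D$, large. The notation $D^{o(1)}$ refers to the last limit.

\begin{thm}\label{thm:upper}
Let $d\ge d_0(\varepsilon)$ and $N\ge N_0(d,\varepsilon)$. For every graph with $N$ nodes and maximum degree at most $d$, and all $p\le1/2$ and $q>0$, the type I error of Algorithm~\ref{alg} is at most $2N^{-2}$. For every seed set $S_0$ and every time $t$,
\[
\Pr\Big(\text{the algorithm returns uniform reporting},\ |S_t|\ge|S_0|\,D^{(c_*+C\varepsilon)\sqrt d}\Big)\le4D^{-1/d}.
\]
\end{thm}

\begin{thm}\label{thm:lower}
Let $d\ge d_0(\varepsilon)$, and let $q\le p\le1/2$ with $\Lambda\to\infty$. There are rooted trees of maximum degree $d$, with at most $\Lambda^{C\sqrt d\log d}$ nodes, and times $t$, such that the epidemic from the root satisfies
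\[
\Pr\big(|S_t|\ge\Lambda^{(c_*-2\varepsilon)\sqrt d}\big)\to1,
\]
while the total variation distance between the two scenarios tends to zero.
\end{thm}

Since $\theta(d)$ is nondecreasing in $d$, the two theorems give the following.

\begin{cor}
The hiding exponent is finite for every $d$, and $\theta(d)/\sqrt d\to2\sqrt e-e$ as $d\to\infty$.
\end{cor}

We prove Theorem~\ref{thm:upper} in this section and Theorem~\ref{thm:lower} in the next. Lemmas~\ref{lem:conc}--\ref{lem:steep} are stated and proved in Appendix A.

Call a set $S$ \emph{visible} if $\sum_{v\in S}a_v\ge\|a\|^2/2$ for some template $a$. The templates give each node a deadline, after which an epidemic from it is visible.

\begin{lem}\label{lem:deadline}
The epidemic from $x$ is visible at time $r(x)$ with probability at least $1-\delta$. If $x\notin H_j$, the same holds at time $\tau_{j+1}$.
\end{lem}

\begin{proof}
At time $r(x)$ the expected number of healthy nodes in $\NN(x)$ is at most $\delta D/2$. Markov's inequality gives the first claim.

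For the second we may assume that $x$ was deleted at stage $j$, from the graph $H$. Let $a=a^x$, $Z=\|a\|^2$ and $m=\lceil6d\tau_j\rceil$. Let $X_z$ be the sum of $a_v$ over the nodes $v$ joined to $z$ by a path in $H$ with at most $m$ nodes and weight at most $\tau_j$. By the maximality of $x$ and Cauchy--Schwarz, $\E X_z\le Z$ for all $z\in H$. By \eqref{eq:paths}, $\E X_x\ge Z-1$. Lemma~\ref{lem:moments} and the Paley--Zygmund inequality give $\Pr(X_x\ge Z/2)\ge1/(10m)$.

Now apply Lemma~\ref{lem:conc} to the first time at which the epidemic is visible. That time exceeds $\tau_{j+1}$ with probability at most $10m\,e^{-\varepsilon^2\tau_j/12}\le10m\,D^{-\varepsilon^2/(24\sqrt d)}\le\delta$.
\end{proof}

A \emph{state} $(A,\sigma)$ consists of an infected set and the time that remains until the snapshot. It is \emph{exposed} if the epidemic from $A$ is visible at time $\sigma$ with probability at least $1-2\delta$. Enlarging $A$ or $\sigma$ preserves exposure. Let $\Hid_s$ be the event that none of the states $(S_u,t-u)$ with $u\le s$ is exposed. For an epidemic from a single seed $o$, put
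\[
F(\sigma)=\E\big[|S_s|;\Hid_s\big],\qquad s=\max(0,t-\sigma).
\]
We bound $F(0)$ in three stages. Let $K$ be the first index with $(1+\varepsilon)^K\ge1/\varepsilon$.

\begin{prop}\label{prop:early}
$F(\tau_J)\le D^C$.
\end{prop}

\begin{prop}\label{prop:middle}
$F(\tau_{K+1})\le D^{C\varepsilon\sqrt d}\,F(\tau_J)$.
\end{prop}

\begin{prop}\label{prop:final}
$F(0)\le D^{(c_*+C\varepsilon)\sqrt d}\,F(\tau_{K+1})$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $D<N$, since otherwise there are no templates and the second claim is vacuous. Given the infected set, the statistic $\sum_va_v(Y_v-p)$ has variance at most $(p+q)\|a\|^2$. By Bernstein's inequality, each of its two tails beyond distance $q\|a\|^2/16$ from the mean has probability at most $e^{-D/(600\Lambda)}\le N^{-3}$. Under uniform reporting the mean is zero, which bounds the type I error. If $S_t$ is visible, the mean is at least $q\|a\|^2/4$ for some template. The algorithm then errs with probability at most $N^{-3}\le\delta$.

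By the strong Markov property at the first exposed state, the probability that $\Hid_t$ fails and $S_t$ is not visible is at most $2\delta$. The epidemic is the union of the epidemics from its seeds, and $\Hid_t$ implies the corresponding event for each of them. The three propositions therefore give $\E[|S_t|;\Hid_t]\le|S_0|D^{(c_*+C\varepsilon)\sqrt d}$. Markov's inequality, with a larger $C$, completes the proof.
\end{proof}

\subsection*{The Early Stage}

The early stage may be long, and the epidemic could gain a factor $D$ on each of many time scales. We show that these gains do not accumulate. If many separate lineages come near a deadline, one of them is likely to pass it.

\begin{proof}[Proof of Proposition~\ref{prop:early}]
We may assume that $t>\tau_J$, that the component of $o$ has more than $D$ nodes, and that the initial state is not exposed. There are $D$ nodes within $D$ hops of $o$, so Markov's inequality gives $t<r(o)\le4D/\delta\le D^2$. By the definition of $\NN(x)$,
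\begin{equation}\label{eq:outside}
\Pr\big(T(x,y)\ge r(x)\big)\ge\delta/4\ge1/D\qquad\text{for }y\notin\NN(x).
\end{equation}

Use the Poisson construction, and let the parent of a node be the node that infected it. The \emph{grid times} are $t-\tau_J-i$ for integers $i\ge0$. We place marks along lineages by the following rules. Marks are placed only up to time $t-\tau_J$, and strictly before the first exposed state.
\begin{itemize}
\item The seed is a \emph{launch}. At the first grid time at or after the infection of a launch, the launch and all its current descendants become \emph{checkpoints}.
\item Follow any lineage that leaves a checkpoint $x$ after its grid time, up to its first node $y\notin\NN(x)$. If the remaining time at the infection of $y$ is at least $r(y)/2$, then $y$ is a launch. Otherwise $y$ is \emph{dormant}.
\item On any lineage from a dormant $y$, the first node outside $\NN(y)$ is a launch.
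\end{itemize}
Every marked node $y$ has $r(y)>\tau_J$, as the state is not exposed. Let $X<\infty$ be the expected number of checkpoints. A checkpoint produces at most $dD$ marks by the second rule. On $\Hid_{t-\tau_J}$, the sets $\NN(\cdot)$ of the checkpoints and dormant nodes cover $S_{t-\tau_J}$. It thus suffices to show $X\le D^C$.

A launch produces at most $e^d$ checkpoints on average, by \eqref{eq:paths}. By Lemma~\ref{lem:conc} and \eqref{eq:outside}, a dormant $y$ reaches a given node outside $\NN(y)$ within time $r(y)/2>\tau_J$ with probability at most $De^{-\tau_J/12}\le D^{-4}$. So dormant nodes produce at most $d^2D^{-2}X$ launches in expectation.

To count the launches produced by checkpoints, condition on the past at a grid time $t-\sigma$ whose state is not exposed. Let $U$ be the set of checkpoints created then. We build a set $\Gamma$ greedily, starting from the empty set. Look for $x\in U\setminus\Gamma$ and $y\notin\Gamma\cup\NN(x)$, with $r(y)\ge\tau_J$, such that the passage time $T'$ from $x$ to $y$ within $(\NN(x)\cup\{y\})\setminus\Gamma$ satisfies
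\[
\Pr\big(T'\le\sigma-r(y)/2\big)\ge D^{-2}.
\]
If there is such a pair, add $\NN(x)\cup\{y\}$ to $\Gamma$ and repeat.

For each chosen pair we have $\sigma<r(x)$, so \eqref{eq:outside} gives $\Pr(T'\ge\sigma)\ge D^{-2}$. Lemma~\ref{lem:extrapolate}, with $M=2L$ and $u=r(y)/2$, yields $\Pr(T'\le\sigma-r(y))\ge D^{-2C_1}$. These events concern disjoint subgraphs, so they are independent. If there were at least $D^{2C_1+1}$ rounds, one of them would occur with probability at least $1-e^{-D}$. By Lemma~\ref{lem:deadline} the present state would be exposed. Hence the construction stops with $|\Gamma|\le D^C$.

Lineages that leave different members of $U$ after time $t-\sigma$ are node-disjoint. At most $|\Gamma|$ members of $U$ therefore have a lineage that meets $\Gamma$, and they produce at most $dD|\Gamma|$ launches. Since the construction has stopped, each of the at most $dD|U|$ possible pairs $(x,y)$ produces a launch along a path avoiding $\Gamma$ with probability less than $D^{-2}$. Summing over the grid times,
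\[
X\le e^d\big(1+d^2D^{-2}X+dD^{-1}X+D^C\big).
\]
For large $D$ this gives $X\le D^{C}$, with a larger $C$.
\end{proof}

\subsection*{The Middle Stage}

For a graph $H$ and a parameter $\kappa>0$, define the \emph{effective distance} $\rho$ by
\begin{equation}\label{eq:rho}
\E\,e^{-\kappa T_H(x,y)}=(1+\kappa)^{-\rho(x,y)}.
\end{equation}
By Harris's inequality $\rho$ satisfies the triangle inequality, and adjacent nodes have $\rho\le1$. On a tree, $\rho$ is the hop distance. Lemma~\ref{lem:volume} bounds the volume of $\rho$-balls in $H_j$.

\begin{proof}[Proof of Proposition~\ref{prop:middle}]
Fix $j$ with $K\le j\le J-2$. Work in $H_j$, with $\mu=1+L/\tau_j$ and $1+\kappa=9\mu^2$. By Lemma~\ref{lem:volume}, a ball of radius $n+1$ has at most $W=(e\mu)^{2n}D^{o(1)}\le D^{C\log d}$ nodes. Hence
\[
\sum_{y:\ n<\rho(x,y)\le n+1}\E\,e^{-\kappa T_{H_j}(x,y)}\le W(3\mu)^{-2n}\le\tfrac12 .
\]
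Let $M=\sup_{x,s}e^{-\kappa s}\,\E\,\#\{v:T_{H_j}(x,v)\le s\}$, which is finite. A node infected from $x$ either lies within effective distance $n$ of $x$, or has one of the above nodes $y$ on its lineage. The strong Markov property at the infection of $y$ gives $M\le W+M/2$. So $M\le2W$.

If the state at remaining time $\tau_{j+1}$ is not exposed, then all infected nodes lie in $H_j$, by Lemma~\ref{lem:deadline}. Therefore
\[
F(\tau_{j+1})\le D^{C\log d}\exp\big(9(1+L/\tau_j)^2(\tau_{j+2}-\tau_{j+1})\big)F(\tau_{j+2}).
\]
There are at most $C\varepsilon^{-1}\log d$ values of $j$. The arguments of the exponentials sum to at most $C(\tau_J+L^2/\tau_K)\le C(1+\varepsilon\sqrt d)L$. The claim follows for large $d$.
\end{proof}

\subsection*{The Final Stage}

Almost all of the growth happens in the final stage. We cut each geodesic into blocks, and find in each block about $n$ edges that act like the edges of a tree. We then show that if very many geodesics exist, one of them can be sped up along these edges until it passes a deadline.

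\begin{proof}[Proof of Proposition~\ref{prop:final}]
The \emph{level} $j(z)$ of a node is the largest $j\le K$ with $z\in H_j$. Consider an epidemic from $o$ of duration $t\le\tau_{K+1}$, built from edge weights. An \emph{alarm} is a node $z$ with $T(o,z)+\tau_{j(z)+2}\le t$. Such a node has $j(z)<K$, so its infection creates an exposed state by Lemma~\ref{lem:deadline}. By the Markov property it suffices to prove
\begin{equation}\label{eq:goal}
\E\big[|S_t|;\text{ no alarm}\big]\lesssim D^{(1+\varepsilon)^4c_*\sqrt d}.
\end{equation}
Here $\lesssim$ hides a factor $D^{\xi\sqrt d}$, where $\xi=\xi(d,\varepsilon)\to0$ as $d\to\infty$. Let $m=\lceil6d\tau_{K+1}\rceil$. By \eqref{eq:paths} we need only consider paths with at most $m$ nodes.

Put $\kappa=d^{2/3}$, $\eta=(\log d)^{-1/3}$ and $B_j=(n/\tau_j)^2=d(1+\varepsilon)^{-2j}$. For $0\le j\le K$, let $\rho_j$ be the effective distance in $H_j$. Apply Lemma~\ref{lem:volume}, first with $R=n+1$ and $\mu=(R+2\sqrt R)/\tau_j$, and then with $R=2n$ and $\mu=3\sqrt d$. Since $D=e^{2n}$, this gives
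\begin{equation}\label{eq:vol}
\#\{y:\rho_j(x,y)\le n+1\}\le B_j^{\,n}e^{2\tau_j}D^{o(1)},\qquad\#\{y:\rho_j(x,y)\le2n\}\le D^{C\log d}.
\end{equation}

\textbf{Blocks}. Cut a path from $o$ as follows. Let $x$ be the current node, initially $o$, and let $j$ be the least level on the path up to and including $x$. If $j=-1$ or $x$ is the last node, the rest of the path is the \emph{tail}, of level $j$. Otherwise the next \emph{block} has level $j$. It runs from $x$ to the first later node $y$ that lies outside $H_j$, has $\rho_j(x,y)>n$, or ends the path. The block is \emph{full} if $y\in H_j$ and $\rho_j(x,y)>n$, and \emph{short} otherwise.

There are at most $K+2$ short blocks, and a full block has more than $n$ edges. So the number $I$ of blocks is at most $C\sqrt d/\varepsilon$. By the second bound in \eqref{eq:vol},
\begin{equation}\label{eq:end}
\text{the level of a block and any one of its nodes leave $\lesssim1$ choices for its last node.}
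\end{equation}

Let $z_0,z_1,\dots,y$ be a full block of level $j$, and put $\varphi(z)=\E e^{-\kappa T_{H_j}(z,y)}$. The edge $z_{h-1}z_h$ is \emph{steep} if
\begin{equation}\label{eq:steep}
\varphi(z_h)\ge\frac{\kappa}{\log\kappa}\,\max_{h'<h}\varphi(z_{h'}).
\end{equation}
Since $\varphi(z_0)\ge(1+\kappa)^{-n-1}$ and $\varphi\le1$, a full block has at most $(1+\eta)n$ steep edges. Short blocks have none, by convention. Steepness does not depend on the weights.

\textbf{Types}. The \emph{type} of a node of $S_t$ records the following data about its geodesic: the number $I$ of blocks; which blocks are full; the levels $j_1\ge\dots\ge j_{I+1}$ of the blocks and the tail; and the integer parts $t_l$ and $s_l$ of the total weight and the steep weight of block $l$. There are $D^{o(1)}$ types, so we fix one and count its nodes.

Write $b_l=B_{j_l}$, $b=b_{I+1}$ and $\sigma=t-\sum_lt_l$. Let $c_l$ be the point of $[1,e]$ nearest to $eb_ls_l/n$, and put
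\[
f_l=s_l/c_l,\qquad u_l=eb_lf_l\log c_l,\qquad Z_i=\exp\Big(b\sigma+\sum_{l=i}^Iu_l\Big).
\]
Let $\lambda_l=eb_l/c_l$. Checking the cases $c_l=1$, $1<c_l<e$ and $c_l=e$ shows that
\begin{equation}\label{eq:u}
n\log c_l\le u_l,\qquad n\log(b_l/\lambda_l)+\lambda_ls_l\le u_l .
\end{equation}

\textbf{Step 1: counting continuations}. Regard the node $o$ as block $0$, and let $0\le i\le I$. Take any path from $o$ whose levels and full blocks agree with the type. A final segment of it is \emph{$i$-admissible} if
\begin{itemize}
\item it starts in a block of index at least $i$, or in the tail;
\item each later block $l$ has total weight at most $t_l+1$ and steep weight at most $s_l+1$;
\item its part in the tail has weight at most $\sigma$.
\end{itemize}
This property depends only on the weights along the segment. It survives lowering those weights, and it passes to final segments. Let $X^i_z$ be the number of endpoints of $i$-admissible paths from $z$. We claim that
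\begin{equation}\label{eq:first}
\E X^i_z\lesssim Z_{i+1}.
\end{equation}

Sum over the starting block and over the last nodes of the successive blocks. Blocks are edge-disjoint, so the BK inequality bounds each term by a product. The starting block and the short blocks contribute $\lesssim1$, by \eqref{eq:end}. The tail contributes at most $e^{b\sigma}$, since either it is trivial or $b\ge d$. By Lemma~\ref{lem:steep}, Markov's inequality, \eqref{eq:vol} and \eqref{eq:u}, a full block $l$ contributes at most
\[
b_l^{\,n}e^{2\tau_K}D^{o(1)}\cdot\lambda_l^{-n}e^{\lambda_l(s_l+1+\eta(t_l+1))}\le e^{u_l+2\tau_K+3d\eta t_l}D^{o(1)}.
\]
Finally $2\tau_KI+3d\eta t\le C(\varepsilon^{-2}+\varepsilon^{-1}\eta\sqrt d)L$, and all $u_l\ge0$. This proves \eqref{eq:first}.

By Lemma~\ref{lem:moments}, $X^i_z$ exceeds $2mL^2$ times the bound in \eqref{eq:first} with probability at most $2e^{-L^2}$. Only $d^{m+1}=e^{o(L^2)}$ nodes lie within $m$ hops of $o$. At an additive cost of $1$ in the expected count, we may therefore assume that
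\begin{equation}\label{eq:good}
X^i_z\lesssim Z_{i+1}\quad\text{for all $i$ and $z$.}
\end{equation}

\textbf{Step 2: the constant}. \emph{Speeding up from block $i$} means dividing the weight of each steep edge in each block $h\ge i$ by $c_h$. For $1\le i,l\le I+1$, put
\[
R^i_l=t-\sum_{h<l}t_h+\sum_{i\le h<l}(s_h-f_h).
\]
Call $i$ \emph{safe} if $R^i_l\le\tau_{j_l+3}$ for all $l$.

Suppose a geodesic of our type is sped up from block $i$. It then reaches the start of block $l$, or of the tail if $l=I+1$, with remaining time at least $R_l^i-I$. By then it has visited a node of level $j_l$. Since $\tau_{j_l+3}-\tau_{j_l+2}>I$, speeding up from an unsafe index leaves us with an alarm. In particular we may assume that $I+1$ is safe, as otherwise the type contributes nothing to \eqref{eq:goal}.

From now on $i$ is the least safe index, and $R_l=R_l^i$. Define
\[
\psi(y)=\max_{c\ge1}\,(y\log c-c+1).
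\]
This function is nondecreasing. It vanishes for $y\le1$ and equals $y\log y-y+1$ for $y\ge1$, so $\psi(e)=1$. Since $s_l=c_lf_l$,
\[
\log Z_i=bR_{I+1}+\sum_{l\ge i}\big(u_l-b(s_l-f_l)\big)\le bR_{I+1}+b\sum_{l\ge i}f_l\,\psi(eb_l/b).
\]
Let $R_*=\tau_{j_{I+1}+3}$. Safety gives $0\le R_{I+1}\le R_*$ and
\[
b_l/b=(R_*/\tau_{j_l+3})^2\le\min(1,R_*^2/R_l^2).
\]
Also $R_l-R_{l+1}\ge f_l$ for $l\ge i$, because $t_l\ge s_l$. Comparing the sum with an integral,
\begin{align*}
\log Z_i&\le b\int_0^\infty\psi\big(e\min(1,R_*^2/R^2)\big)\,dR\\
&=bR_*\Big(1+\int_1^{\sqrt e}\Big(1-\frac{2e\log x}{x^2}\Big)dx\Big)=bR_*(4\sqrt e-2e).
\end{align*}
As $bR_*=(1+\varepsilon)^3n\sqrt b$ and $b\le(1+\varepsilon)^2d$, we obtain $Z_i\le D^{(1+\varepsilon)^4c_*\sqrt d}$.

\textbf{Step 3: a change of variables}. It remains to show that the nodes of our type contribute $\lesssim Z_i$ to \eqref{eq:goal}. If $i=1$, this is \eqref{eq:first} for $X^0_o$. Suppose $i>1$, so that $i-1$ is unsafe.

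Assume there is no alarm, and let $v$ be a node of our type. Speed up its geodesic from block $i-1$, one edge at a time in the order of the path. Stop as soon as an alarm appears, which happens by Step 2. Let $\pi$ be the initial segment of the geodesic that ends with the last modified edge. Let $l\ge i-1$ be the block containing this edge, and let $y$ be the last node of that block. We call $(\pi,y)$ the \emph{trigger} of $v$.

The pair $(\pi,y)$ determines $l$ and the modified edges. So the modification is a diagonal linear map $M_{\pi,y}$ that does not depend on $\omega$. By \eqref{eq:u}, and since $e^{n+\eta nI}\lesssim1$,
\[
\frac1{\det M_{\pi,y}}\le\exp\Big((1+\eta)n\sum_{h=i-1}^l\log c_h\Big)\lesssim\frac{Z_i}{Z_{l+1}}.
\]
Let $A_{\pi,y}$ be the set of weights $\omega$ for which there is no alarm and some node has this trigger. Lowering weights raises their density, so $\Pr(M_{\pi,y}A_{\pi,y})\ge\det M_{\pi,y}\cdot\Pr(A_{\pi,y})$. By \eqref{eq:good}, applied at the last node of $\pi$, the number of nodes with this trigger is $\lesssim Z_{l+1}$. The expected count is therefore
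\[
\lesssim\sum_{\pi,y}Z_{l+1}\Pr(A_{\pi,y})\lesssim Z_i\sum_{\pi,y}\Pr(M_{\pi,y}A_{\pi,y}).
\]

We finish by showing that almost every $\omega'$ lies in $\lesssim1$ of the sets $M_{\pi,y}A_{\pi,y}$. If it lies in any, it has an alarm. Fix one alarm, and let $\gamma$ be the geodesic to it under $\omega'$. Suppose that $\omega'\in M_{\pi,y}A_{\pi,y}$. Restoring the weight of the last edge of $\pi$ removes all alarms, so $\gamma$ uses that edge. Moreover $\pi$ is a geodesic under $\omega'$, because it was a geodesic before and only its own edges were shortened. By uniqueness of geodesics, $\pi$ is an initial segment of $\gamma$. This leaves at most $m$ choices for $\pi$, and then $\lesssim1$ choices for $y$ by \eqref{eq:end}. This proves \eqref{eq:goal}.
\end{proof}

\section{The Hardest Network}

On the $d$-regular tree, the epidemic has mean size $e^{(d-2+o(1))t}$, and two independent copies have mean overlap $e^{(2\sqrt{d-1}-2+o(1))t}$. All nodes look alike, so the argument of Lemma~\ref{lem:deadline} applies to each of them with $H=G$. The overlap reaches $D$ at size $D^{(1+\sqrt{d-1})/2+o(1)}$, which gives the constant $1/2$.

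A tree can hide more by branching less near the root. With $b$ children per node, the deadline is about $n/\sqrt b$, and the fastest lineage advances about $eb$ generations per unit time. We let the branching grow at the rate that keeps this lineage just short of its deadline.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $b=d-1$, $\ell=\log\Lambda$, and
\[
\tau=\frac{(1-3\varepsilon)\ell}{2\sqrt b},\qquad m=\lfloor\sqrt e\,b\tau\rfloor,\qquad t=(\sqrt e+\varepsilon)\tau,\qquad w(z)=\min\Big(1,\frac1{\sqrt e}+\frac ze\Big).
\]
The tree has depth $m$, and each node at depth $i<m$ has
\[
b_i=\min\big(b,\ \lceil b\,w(i/(b\tau))^2\rceil+1\big)
\]
children. The $b_i$ are nondecreasing and at least $b/e+1$. Below, $o_d(1)$ denotes a term that is arbitrarily small when $d$, and then $\Lambda$, are large.

\textbf{No lineage is early}. Let $\lambda_l=eb_l$. Along a path from the root with weights $\omega_0,\omega_1,\dots$, put $U_i=\sum_{l<i}(\omega_l-1/\lambda_l)$. If $i$ is the first index with $U_i<-\varepsilon\tau$, summation by parts gives
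\[
\sum_{l<i}(\lambda_l\omega_l-1)=\lambda_{i-1}U_i-\sum_{0<l<i}(\lambda_l-\lambda_{l-1})U_l\le-\lambda_0\varepsilon\tau.
\]
Since $\E e^{1-\lambda_l\omega_l}\le1/b_l$, this has probability at most $e^{-\lambda_0\varepsilon\tau}/\prod_{l<i}b_l$. Let $\mathcal G$ be the event that, for all $i$, no node at depth $i$ is infected with remaining time more than
\[
\sigma_i=t+\varepsilon\tau-\sum_{l<i}\frac1{eb_l}.
\]
A union bound gives $\Pr(\mathcal G^c)\le me^{-\lambda_0\varepsilon\tau}\to0$.

\textbf{The epidemic is hidden}. The function $R(z)=\sqrt e-\int_0^z\frac{dx}{e\,w(x)^2}$ equals $1/w(z)$ for $z\le e-\sqrt e$, and lies in $(0,1]$ on the rest of $[0,\sqrt e]$. We have $\sigma_i=\tau\big(R(i/(b\tau))+2\varepsilon+o_d(1)\big)$. Also $b_{i'}=(1+o_d(1))b_i$ for $i\le i'\le i+6\ell$. For such $i'$ it follows that $\sigma_i\sqrt{b_{i'}}\le(1-\varepsilon)\ell/2$. In addition, $\sigma_i\sqrt b\le\ell$ for all $i$.

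Take two independent epidemics $S_t$ and $S_t'$. Call a downward path open if, in both copies, each of its final segments has weight at most $\sigma_i$, where $i$ is the depth at which that segment starts. Let $X_z$ count the endpoints of open paths from $z$. For $z$ at depth $i$,
\begin{equation}\label{eq:overlap}
\E X_z\le\sum_hb_i\cdots b_{i+h-1}\Big(\frac{\sigma_i^h}{h!}\Big)^2\le e^{(1-\varepsilon)\ell}+\sum_{h>6\ell}4^{-h}\le2\Lambda^{1-\varepsilon}.
\end{equation}
If both copies satisfy $\mathcal G$, then $|S_t\cap S_t'|\le X_{\rm root}$.

Let $\chi=q^2(1-p)/p$, which is at most $2/\Lambda$ because $q\le p$. Consider the likelihood ratio of the epidemic conditioned on $\mathcal G$ against uniform reporting. Its second moment under uniform reporting is
\[
\E\big[(1+\chi)^{|S_t\cap S'_t|}\,\big|\,\mathcal G,\mathcal G'\big]\le\Pr(\mathcal G)^{-2}\,\E e^{\chi X_{\rm root}}.
\]
By Lemma~\ref{lem:moments} this tends to $1$, since $\chi m\Lambda^{1-\varepsilon}\to0$. As $\Pr(\mathcal G)\to1$, the total variation distance tends to zero.

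\textbf{The epidemic is large}. Now take a single epidemic. Call a downward path to a leaf open if each of its final segments with $h$ edges has weight at most $h/b$. Let $X_z$ count the open paths from $z$, and put $\zeta=e^{1-1/b}/b$.

A sum of $h\ge1$ weights is at most $h/b$ with probability between $\zeta^h/(e\sqrt h)$ and $\zeta^h$, by the Stirling and Chernoff bounds. When it is, some cyclic shift of the weights makes the path open. So a path with $h$ edges is open with probability between $\zeta^h/(eh^{3/2})$ and $\zeta^h$.

Let $M=\prod_{l<m}(b_l\zeta)$. Every factor is at least $1$. Hence $\E X_z\le M$ for all $z$, while $\E X_{\rm root}\ge M/(em^{3/2})$. By Lemma~\ref{lem:moments} and the Paley--Zygmund inequality, at least $M/m^2$ nodes are infected by time $\sqrt e\,\tau$ with probability at least $m^{-3}$. By Lemma~\ref{lem:conc}, this many are infected by time $t$ with probability tending to $1$. Finally,
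\[
\log M=b\tau\Big(\int_0^{\sqrt e}\log\big(e\,w(z)^2\big)\,dz+o_d(1)\Big).
\]
The intervals $[0,e-\sqrt e]$ and $[e-\sqrt e,\sqrt e]$ each contribute $2\sqrt e-e$ to the integral. So $\log M=(1-3\varepsilon)(c_*+o_d(1))\sqrt d\,\ell$. As $3c_*<2$, the theorem follows.
\end{proof}

\section{Conclusions}

A bound on the degrees is enough to limit how far an epidemic can spread unnoticed. The worst-case size is a power of the noise level, with exponent $(2\sqrt e-e+o(1))\sqrt d$, and a scan of weighted hotspots attains it.

We have not determined $\theta(d)$ for any fixed $d\ge3$, and we do not claim that the dependence on $\log N$ is optimal. The lower bound uses one seed and assumes $q\le p$. Smaller epidemics may be detectable when false positives are much rarer than true reports, or when the seeds are very numerous.

\appendix

\section{Appendix A - Additional lemmas}

We use two classical inequalities for independent weights. Harris's inequality says that two decreasing functions of the weights are positively correlated \citep{Harris1960}. The BK inequality says that the probability that several decreasing events are witnessed by disjoint sets of edges is at most the product of their probabilities \citep{BK1985,AGH2018}.

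\begin{lem}\label{lem:conc}
Let $\Theta$ be the first time at which the epidemic from $x$ contains a member of a given family of sets. For $s>0$ and $0<\beta\le1$,
\[
\Pr(\Theta\le s)\,\Pr\big(\Theta\ge(1+\beta)s\big)\le e^{-\beta^2s/12}.
\]
\end{lem}

\begin{proof}
Write each weight as half the sum of the squares of two standard Gaussians. For every path, $\sqrt{\omega(\gamma)}$ is a $2^{-1/2}$-Lipschitz function of the Gaussians. So is $\sqrt\Theta$, which is built from these by minima and maxima. Two sets at distance $\Delta$ have Gaussian measures whose product is at most $e^{-\Delta^2/4}$ \citep{Maurey1991}. Here $\Delta^2\ge2s(\sqrt{1+\beta}-1)^2\ge\beta^2s/3$.
\end{proof}

\begin{lem}\label{lem:moments}
Let each edge carry one or more independent weights. Suppose that certain paths with at most $m$ nodes are declared open. Assume that openness of a path is a decreasing event of its own weights, and that final segments of open paths are open. Given $a_v\ge0$, let $X_z$ be the sum of $a_v$ over the endpoints $v$ of open paths from $z$. If $\E X_z\le Z$ for all $z$, then
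\[
\E X_z^{k+1}\le kmZ\,\E X_z^k\quad(k\ge1),\qquad\E e^{\beta X_z}\le1-\log(1-\beta mZ)\quad(0\le\beta mZ<1).
\]
\end{lem}

\begin{proof}
Fix an order on paths, and nodes $v_1,\dots,v_k$. On the event that all of them are endpoints of open paths from $z$, let $\gamma_i$ be the first open path from $z$ to $v_i$. Condition on these paths and on their weights. What this reveals about the other weights is that certain paths are not open, which is an increasing event.

Any open path from $z$ has a last node $w$ on $\bigcup_i\gamma_i$. Its final segment from $w$ is open and uses no revealed edge. So $X_z\le\sum_wX'_w$, where the sum has at most $km$ terms and $X'_w$ counts only paths that avoid the revealed edges. Each $X_w'$ is a decreasing function of the other weights. By Harris's inequality its conditional mean is at most $Z$.

Multiplying by $\prod_ia_{v_i}$ and summing over the $v_i$ gives the first claim. It implies $\E X_z^k\le(k-1)!\,(mZ)^k$, which gives the second.
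\end{proof}

\begin{lem}\label{lem:extrapolate}
There is an absolute constant $C_1$ with the following property. Let $T=T(x,y)$ in any finite graph, let $M\ge1$, and let $u\ge C_1M$. If $\Pr(T\ge\sigma)\ge e^{-M}$ and $\Pr(T\le\sigma-u)\ge e^{-M}$, then $\Pr(T\le\sigma-2u)\ge e^{-C_1M}$.
\end{lem}

\begin{proof}
Let $P$ be the law of the weights, and order the edges. Consider maps of the form $\Phi_g(\omega)=\int_0^{\omega_g}s_g\,dz$. The slope $s_g$ may depend on $z$ and on the earlier coordinates of $\omega$, and is bounded away from $0$ and $\infty$. Let $h(s)=s-1-\log s$. Change variables, and use the identity $\E f(\omega_g)=\E\int_0^{\omega_g}f(z)\,dz$. This shows that the law of $\Phi(\omega)$ has relative entropy
\begin{equation}\label{eq:KL}
\E\sum_g\big(\Phi_g-\omega_g-\log s_g(\omega)\big)=\E\sum_g\int_0^{\omega_g}h(s_g)\,dz
\end{equation}
with respect to $P$.

The measures $0.9P(\cdot\mid T\ge\sigma)+0.1P$ and $0.9P(\cdot\mid T\le\sigma-u)+0.1P$ have densities between $0.1$ and $e^M$ with respect to $P$. Successive conditional quantile transforms produce them from $P$ by maps $\Phi$ and $\Phi'$ of the above form, with slopes $s$ and $s'$. For both maps, \eqref{eq:KL} is at most $M$. Define $\Phi''$ by the slopes $s''=s'\min(1,s'/s)^3$. For an absolute constant $C'$,
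\[
h(s'')\le C'\big(h(s)+h(s')\big),\qquad s'-s''\ge3(s-s')-C'\big(h(s)+h(s')\big).
\]
For $s,s'\in[1/2,2]$ these follow by Taylor expansion. Otherwise they follow because $h(s)+h(s')$ is at least a constant times $1+s+s'+|\log s|+|\log s'|$.

Let $\Delta=C'\sum_g\int_0^{\omega_g}(h(s_g)+h(s_g'))\,dz$, so that $\E\Delta\le2C'M$. Integrate the second inequality along the geodesic for the weights $\Phi'(\omega)$. This gives
\[
T(\Phi''(\omega))\le4T(\Phi'(\omega))-3T(\Phi(\omega))+\Delta .
\]
If $u\ge10C'M$, the right side is at most $4(\sigma-u)-3\sigma+2u=\sigma-2u$ with probability at least $0.7$. The law of $\Phi''(\omega)$ has relative entropy at most $2C'M$. By the data processing inequality, $0.7\log\big(1/P(T\le\sigma-2u)\big)\le2C'M+\log2$.
\end{proof}

The last two lemmas share some notation. Fix a connected graph, a target $y$ and $\kappa>0$. Let $\varphi(A)=\E e^{-\kappa T(A,y)}$, where $T(A,y)=\min_{x\in A}T(x,y)$. For an edge $g$ from $A$ to a node $z\notin A$, put $u_g=\varphi(A\cup\{z\})/\varphi(A)-1\ge0$. If $y\notin A$, conditioning on the first infection gives
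\begin{equation}\label{eq:harm}
\sum_gu_g=\kappa .
\end{equation}

\begin{lem}\label{lem:volume}
Let $\rho$ be the effective distance \eqref{eq:rho} in $H_j$, where $j\ge0$. Suppose that $\mu\ge1$, $\mu\ge(R+2\sqrt R)/\tau_j$ and $\mu\log(1+\kappa)\le\kappa$. Then for every $x\in H_j$,
\[
\#\{y:\rho(x,y)\le R\}\le4D\exp\big(2R(\log\mu-1+1/\mu)+4\sqrt R\big).
\]
\end{lem}

\begin{proof}
Fix $y$ with $\rho=\rho(x,y)\le R$. Put $w=\log(1+\kappa)$ and $w_g=\log(1+u_g)\in[0,w]$, and write $\mu=e^{\alpha w}$. Let $\nu$ be the law of the epidemic $(A_s)$ from $x$ in $H_j$ in which $g$ transmits at rate $e^{\alpha w_g}$. Stop it at the time $T$ when it reaches $y$. The jumps of $\log\varphi(A_s)$ sum to $\rho w$. So the density of the ordinary epidemic with respect to $\nu$ is
\[
\mu^{-\rho}\exp\int_0^T\sum_g(e^{\alpha w_g}-1)\,ds .
\]
Under $\nu$, the process $w^{-1}\log\varphi(A_s)$ has jumps in $[0,1]$, total increase $\rho$, and compensator $\Xi=w^{-1}\int_0^T\sum_gw_ge^{\alpha w_g}\,ds$. Hence $\E_\nu(\Xi-\rho)^2\le\E_\nu\Xi=\rho$. Thus $|\Xi-\rho|\le2\sqrt\rho$ with $\nu$-probability at least $3/4$.

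The function $z\mapsto ze^{\alpha z}/(e^z-1)$ is log-concave. It equals $1$ at $0$ and $w\mu/\kappa\le1$ at $w$, so it is at least $w\mu/\kappa$ on $[0,w]$. With \eqref{eq:harm} this gives $\Xi\ge\mu T$. Next, $(1-e^{-\alpha z})/z$ is nonincreasing, so the integral in the density is at least $(1-1/\mu)\Xi$. Using $\log\mu\ge1-1/\mu$, we conclude that
\[
\Pr\big(T_{H_j}(x,y)\le\tau_j\big)\ge\tfrac34\exp\big(-R(\log\mu-1+1/\mu)-2\sqrt R\big).
\]
By the construction of $H_j$, the squares of these probabilities sum to at most $D$. The lemma follows, and would follow even if the sum were $2D$.
\end{proof}

\begin{lem}\label{lem:steep}
Let $d$ be large, $\kappa=d^{2/3}$, $\eta=(\log d)^{-1/3}$ and $d^{0.99}\le\lambda\le3d$. For a path $\gamma$ from $x$ to $y$, let $\gamma^*$ be the set of its edges that satisfy \eqref{eq:steep}. Then
\[
\E\max_\gamma\,\exp\big(-\lambda(\omega(\gamma^*)+\eta\,\omega(\gamma))\big)\le(1+\lambda)^{-\rho(x,y)}.
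\]
\end{lem}

\begin{proof}
Write $1+\lambda=(1+\kappa)^\alpha$, so that $1.4\le\alpha\le2$, and put $\beta=\kappa/\log\kappa$. The function $((1+u)^\alpha-1)/u$ is increasing, and equals $\lambda/\kappa$ at $u=\kappa$. For $u\le\beta$ it is at most $2(\beta/\kappa)^{\alpha-1}\lambda/\kappa\le\eta\lambda/\kappa$.

Run a modified epidemic $(A_s)$ from $x$. Each edge $g$ leaving the infected set has a clock, which runs at speed $1/\eta$ while $u_g<\beta$ and at speed $1$ otherwise. The edge transmits when its clock reaches $\omega_g$. This is a Markov chain whose rates are the speeds. By the bounds above and \eqref{eq:harm},
\[
\sum_g\mathrm{speed}(g)\,\big((1+u_g)^\alpha-1\big)\le\frac\lambda\kappa\sum_gu_g=\lambda .
\]
So $e^{-\lambda s}\varphi(A_s)^\alpha$ is a supermartingale up to the time $T'$ at which $y$ is infected. Hence $\E e^{-\lambda T'}\le\varphi(x)^\alpha=(1+\lambda)^{-\rho(x,y)}$.

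Let $\gamma=(z_0,z_1,\dots)$, and let $g=z_{h-1}z_h$ be an edge that is not steep. Suppose $A$ contains $z_0,\dots,z_{h-1}$ but not $z_h$. Since $\varphi(A\cup\{z_h\})\le\varphi(A)+\varphi(z_h)$, we have $u_g\le\varphi(z_h)/\varphi(A)<\beta$. So the clock of $g$ runs at speed $1/\eta$. Induction along $\gamma$ gives $T'\le\omega(\gamma^*)+\eta\,\omega(\gamma)$ for every $\gamma$.
\end{proof}

\section{Appendix B - Algorithm application}

\textbf{Computing the templates}. The proofs use the quantiles only through the bounds $\delta/4\le\Pr(T(x,y)>Q(x,y))\le\delta/2$, for $y\ne x$ in the component of $x$. They also allow each $a^x$ to be replaced by an estimate in $[0,1]^V$ with $\ell^1$ error at most $1$. In Lemma~\ref{lem:deadline} we then have $\E X_z\le Z+1$ and $\E X_x\ge Z-2$. In Lemma~\ref{lem:volume} the sum of squares is at most $D+2$. Both conclusions are unchanged.

We may assume $D<N$, so that $1/\delta<N$. By Hoeffding's inequality and the Dvoretzky--Kiefer--Wolfowitz inequality, polynomially many shortest-path computations with fresh random weights give all of these estimates with probability at least $1-N^{-3}$.

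\textbf{Locality}. Since $r(x)\le D^2$, the bound \eqref{eq:paths} shows that $\NN(x)$ lies within $6dD^2+2$ hops of $x$. It also shows that $a^x$ can be truncated to $CdL$ hops within the allowed error. The online counts are thus local, although the order of deletions is computed from the whole graph.

\textbf{Matched reporting rates}. Suppose that the uniform scenario uses the rate $p+q(1-p)\alpha$, where $\alpha=\E|S_t|/N$. The expected numbers of reports then agree. Every template has $\|a\|_1\le D^{Cd}$, by \eqref{eq:paths}. If $\alpha\le D^{-Cd}$, the mean of each statistic moves by at most $q\le q\|a\|^2/16$, so Theorem~\ref{thm:upper} still holds.

Theorem~\ref{thm:lower} holds without change. The two uniform scenarios have chi-square divergence at most $e^{\chi\alpha^2N}-1$. By Cauchy--Schwarz and the sum in \eqref{eq:overlap}, $\alpha^2N\le\sum_v\Pr(v\in S_t)^2\le2\Lambda^{1-\varepsilon}$. The divergence therefore tends to zero.

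\end{document}
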